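\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{main}{Main Theorem}
\newtheorem{keyLem}{Key-Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dx}{\partial_x}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sU}{\mathscr{U}}
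\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\begin{center}
\textbf{\Large A DIRECT APPROACH TO THE OPTIMAL CONTROL \\[0.5ex] OF 1D KWC SYSTEMS WITH \\[1ex] DYNAMIC BOUNDARY CONDITIONS}\footnotemark[1]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\footnotetext[1]{AMS Subject Classification: 35K59, 35K61, 49J20, 49K20, 74N20.
\\
Keywords: KWC system, dynamic boundary condition, optimal control, Galerkin method, adjoint system, limiting optimality condition.}
\bigskip

\noindent
{\bf Abstract.} Kubota, Nakayashiki and Shirakawa [arXiv:2010.00777] proved three Main Theorems on the optimal control of a one-dimensional Kobayashi--Warren--Carter system with a dynamic boundary condition and a regularization parameter $\eps\geq0$. These concern the well-posedness of the system, the existence and stability of optimal controls, and the necessary optimality conditions for $\eps>0$ together with their limit as $\eps\downarrow0$. We give a short, self-contained proof of all three under the original assumptions, which include a positive linear diffusion of the angle, Lipschitz coefficients, and $H^1$ initial data. A single compactness lemma gives both the existence and the continuous dependence of states. For $\eps>0$, the cost is differentiated by testing the difference of two states with the adjoint state. The argument needs no theory of subdifferential evolution equations, no Mosco-convergence, no time-discretization, and no derivative of the control-to-state map.

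\section*{Introduction}

Fix $0<T<\infty$, and write $\Omega:=(0,1)$, $\Gamma:=\{0,1\}$, $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\Gamma$. Controls and states will be triplets in
\[
\sX:=\sH\times\sH_\Gamma\times\sH,\quad\mbox{where }\ \sH:=L^2(Q),\quad \sH_\Gamma:=L^2(0,T;\R^2).
\]
For a constant $\eps\geq0$ and a control $[u,u_\Gamma,v]\in\sX$, the state $[\eta,\eta_\Gamma,\theta]$ is governed by the following system.

\medskip\noindent
(S)$_\eps$:
\begin{gather*}
\begin{cases}
\dt\eta-\dx^2\eta+g(\eta)+\alpha'(\eta)\sqrt{\eps^2+|\dx\theta|^2}=Lu & \mbox{in } Q,\\
\dt\eta_\Gamma(t,\ell)+(-1)^{\ell-1}\dx\eta(t,\ell)=L_\Gamma u_\Gamma(t,\ell), & (t,\ell)\in\Sigma,\\
\eta|_\Gamma=\eta_\Gamma \mbox{ on }\Sigma,\quad \eta(0)=\eta_0,\quad \eta_\Gamma(0)=\eta_{\Gamma,0};
\end{cases}
\\[1ex]
\begin{cases}
\displaystyle\alpha_0(t,x)\dt\theta-\dx\Bigl(\alpha(\eta)\frac{\dx\theta}{\sqrt{\eps^2+|\dx\theta|^2}}+\nu^2\dx\theta\Bigr)=Mv & \mbox{in } Q,\\[2ex]
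\theta=0\mbox{ on }\Sigma,\quad \theta(0)=\theta_0.
\end{cases}
\end{gather*}
The associated control problem is the following.
\begin{description}
\item[\textmd{(OP)$_\eps$:}] Minimize, over $[u,u_\Gamma,v]\in\sX$, the cost
\begin{align*}
\cJ_\eps(u,u_\Gamma,v):={}&\frac K2|\eta-\eta_\ad|_\sH^2+\frac{K_\Gamma}2|\eta_\Gamma-\eta_{\Gamma,\ad}|_{\sH_\Gamma}^2+\frac\Lambda2|\theta-\theta_\ad|_\sH^2\\
&+\frac L2|u|_\sH^2+\frac{L_\Gamma}2|u_\Gamma|_{\sH_\Gamma}^2+\frac M2|v|_\sH^2 .
\end{align*}
\end{description}
The system comes from the model of grain boundary motion due to Kobayashi--Warren--Carter \cite{KWC}, in which $\eta$ measures the orientation order of a polycrystal and $\theta$ is its orientation angle. The singular case $\eps=0$ is the one of physical interest. The constant $\nu$ is positive, and the weights $K,K_\Gamma,\Lambda,L,L_\Gamma,M$ are nonnegative and may vanish. The mobilities $\alpha_0,\alpha$ are Lipschitz and bounded away from zero, $\alpha$ is convex, and $g$ is Lipschitz with a nonnegative primitive. The full list of assumptions is (A0)--(A3) in Section 3.

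These problems were analyzed by Kubota--Nakayashiki--Shirakawa \cite{KNS}, following the work of Antil--Kubota--Shirakawa--Yamazaki \cite{AKSY1} on the Neumann condition. Most of the effort there goes into two issues:
\begin{itemize}
\item[$\sharp\,1)$] the solvability of (S)$_\eps$, and the strong convergence of states under weak convergence of data;
\item[$\sharp\,2)$] the differentiation of $\cJ_\eps$ for $\eps>0$.
\end{itemize}
For $\sharp\,1)$, the proof in \cite{KNS} convexifies the energy, identifies its subdifferential with a product of partial subdifferentials, and applies two abstract results of \cite{AKSY1} on evolution equations and Mosco-convergence. For $\sharp\,2)$, it solves a class of linear systems by time-discretization, proves their continuous dependence on the coefficients, and deduces the convergence of difference quotients of the state. The subsequent study \cite{AKSY2} of higher dimensions uses the same abstract results, together with the linear theory of \cite{ASY}. A pseudo-parabolic variant is treated in \cite{AMS}.

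Our purpose is to give a simpler proof of the three Main Theorems of \cite{KNS}, which establish the following under (A0)--(A3).
\begin{description}
\item[Main Theorem 1.] (I-A) Unique solvability of (S)$_\eps$ for $\eps\geq0$ and $H^1$ initial data. (I-B) Continuous dependence on $\eps$, the initial data and the control.
\item[Main Theorem 2.] (II-A) Solvability of (OP)$_\eps$ for $\eps\geq0$. (II-B) Weak subsequential stability of the weighted optimal controls with respect to $\eps$ and the initial data.
\item[Main Theorem 3.] (III-A) Necessary optimality conditions for $\eps>0$. (III-B) Limiting conditions for an optimal control of (OP)$_0$.
\end{description}

The simplification has two sources. For $\sharp\,1)$, we write (S)$_\eps$ as one variational inequality and prove one convergence lemma for it, in which the test functions range over an increasing sequence of subspaces. Finite-dimensional subspaces give existence, and the whole space gives continuous dependence. For $\sharp\,2)$, we test the difference of two state equations with a fixed adjoint state. What remains is a Taylor remainder of a function of two real variables, and dominated convergence disposes of it. Thus the only linear system to be solved is the adjoint one.

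The underlying devices are known. Obtaining strong convergence by testing with the weak limit is classical for monotone operators (cf.\ \cite{Lions}). Differentiating a cost while using only the Lipschitz dependence of the state is the method of Ito--Kunisch--Peichl \cite{IKP} in shape optimization. From \cite{KNS} we retain the monotonicity computation in Lemma \ref{lem:stab}, the test functions for the linear estimates, and the general course of the weak compactness arguments for Main Theorem 2 and (III-B). All of these steps are proved here, and no result of \cite{KNS,AKSY1,AKSY2,ASY} is assumed.

Sections 1 and 2 contain the notation and the auxiliary results. The Main Theorems are stated in Section 3 and proved in Sections 4--6. The adjoint system is solved in the appendix, Section 7.

\section{Preliminaries}

\noindent
\underline{\textbf{\textit{Spaces.}}}
The norm, inner product and duality pairing of a space $E$ are written $|\cdot|_E$, $(\cdot,\cdot)_E$ and $\langle\cdot,\cdot\rangle_E$. Identifying functions on $\Gamma$ with vectors of $\R^2$, we put
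\begin{gather*}
H:=L^2(\Omega),\quad H_\Gamma:=\R^2,\quad V:=H^1(\Omega),\quad V_0:=H_0^1(\Omega),\quad \sV_0:=L^2(0,T;V_0),\\
\bX:=H\times H_\Gamma,\quad \bW:=\bigl\{[\varphi,\varphi_\Gamma]\in V\times H_\Gamma \bigm| \varphi|_\Gamma=\varphi_\Gamma\bigr\},\\
X:=\bX\times H,\quad Y:=\bW\times V_0 .
\end{gather*}
Then $\sX=L^2(0,T;X)$, and we also set
\[
\sY:=L^2(0,T;Y),\qquad \sZ:=W^{1,2}(0,T;X)\cap L^\infty(0,T;Y).
\]

\noindent
\underline{\textbf{\textit{Triplets and operators.}}}
The letters
\[
w=[\eta,\eta_\Gamma,\theta],\quad y=[\chi,\chi_\Gamma,\gamma],\quad q=[p,p_\Gamma,z],\quad \Phi=[\varphi,\varphi_\Gamma,\psi],\quad c=[u,u_\Gamma,v]
\]
always have the components shown, and the components inherit indices and accents. Boldface denotes the first two components, as in $\bm p=[p,p_\Gamma]$. We define
\[
a(w,\Phi):=(\dx\eta,\dx\varphi)_H+\nu^2(\dx\theta,\dx\psi)_H,\qquad |w|_Y^2:=|w|_X^2+a(w,w).
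\]
This Hilbert norm on $Y$ is equivalent to the product norm. Throughout, $\alpha_0$ is Lipschitz on $\overline Q$ and $\alpha_0\geq\delta_*$, where $\delta_*\in(0,1)$. With the multiplication operators
\[
\cA:=\diag(1,1,\alpha_0),\quad \cB:=\diag(L,L_\Gamma,M),\quad \cK:=\diag(K,K_\Gamma,\Lambda),
\]
the cost becomes
\begin{equation}\label{cost}
\cJ_\eps(c)=\tfrac12|\cK^{1/2}(w-w_\ad)|_\sX^2+\tfrac12|\cB^{1/2}c|_\sX^2 .
\end{equation}

A \emph{Galerkin sequence} is an increasing sequence of finite-dimensional product subspaces $Y_n=\bW_n\times V_{0,n}\subset Y$ with dense union. Since $Y$ is separable, there is one for which $Y_1$ contains any prescribed element. In a basis of $Y_n$, the matrix of $(\cA(t)\,\cdot\,,\cdot)_X$ is Lipschitz in $t$ and uniformly positive definite. Separability also lets us choose the null sets of times in the variational relations below independently of the test function. Hence the test functions may depend on $t$.

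\medskip\noindent
\underline{\textbf{\textit{The regularized modulus.}}}
For $\eps\geq0$, let $f_\eps(s):=\sqrt{\eps^2+s^2}$, with the convention $f_0'(0):=0$. Then
\begin{gather}
|f_{\tilde\eps}(\tilde s)-f_\eps(s)|\leq|\tilde\eps-\eps|+|\tilde s-s|,\qquad f_\eps(s)-f_\eps(\tilde s)\leq f_\eps'(s)(s-\tilde s),\label{f1}\\
|f_\eps'|\leq1,\qquad 0\leq f_\eps''\leq\frac1\eps,\qquad 0\leq|s|-sf_\eps'(s)\leq\eps\qquad(\eps>0).\label{f2}
\end{gather}
The last inequality follows from $sf_\eps'(s)=f_\eps(s)-\eps^2/f_\eps(s)$. We write
\[
\Sgn(s):=\{\sigma\in[-1,1]\mid \sigma s=|s|\}.
\]

\noindent
\underline{\textbf{\textit{The product rule.}}}
Let $\sE:=W^{1,2}(0,T;V_0^*)\cap\sV_0$. We use the following textbook fact (\cite[\S5.9.2, Theorem 3]{Evans} and polarization): $\sE\subset C([0,T];H)$, and for $z,\tilde z\in\sE$ the function $(z,\tilde z)_H$ is absolutely continuous, with
\begin{equation}\label{prod}
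\frac d{dt}(z,\tilde z)_H=\langle\dt z,\tilde z\rangle_{V_0}+\langle\dt\tilde z,z\rangle_{V_0}.
\end{equation}
If $m$ is Lipschitz on $\overline Q$, the choice $\tilde z=m\psi$ with $\psi\in V_0$ shows that
\begin{equation}\label{mult}
mz\in\sE,\qquad \langle\dt(mz),\psi\rangle_{V_0}=\langle\dt z,m\psi\rangle_{V_0}+(z\,\dt m,\psi)_H .
\end{equation}

\section{Auxiliary results}

\subsection{Compactness and a Gronwall estimate}

\begin{lemma}\label{lem:comp}
Bounded subsets of $W^{1,2}(0,T;H)\cap L^\infty(0,T;V)$ are relatively compact subsets of $C(\overline Q)$.
\end{lemma}

\begin{proof}
For $\varphi\in V$, integration of $\varphi(x)^2\leq\varphi(x')^2+2|\varphi|_H|\dx\varphi|_H$ over $x'\in\Omega$ gives
\begin{equation}\label{emb}
|\varphi|_{C(\overline\Omega)}^2\leq3|\varphi|_H|\varphi|_V .
\end{equation}
Suppose that both norms of $\eta$ are at most $R$. Its $H$-continuous representative satisfies $|\eta(t)-\eta(t')|_H\leq R|t-t'|^{1/2}$, and $|\eta(t)|_V\leq R$ for every $t$ by weak lower semicontinuity. By \eqref{emb}, $|\eta|\leq\sqrt3R$ and
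\[
|\eta(t,x)-\eta(t',x')|\leq\sqrt6R|t-t'|^{1/4}+R|x-x'|^{1/2}.
\]
The Arzel\`a--Ascoli theorem applies.
\end{proof}

For $\bW$-valued functions, the boundary component is the trace of the interior one. So uniform convergence on $\overline Q$ carries over to $\overline\Sigma$.

\begin{lemma}\label{lem:gron}
Let $y\in\sY$ and $h\in\sX$. Let $e$ be absolutely continuous on $[0,T]$, with $e(0)=0$ and
\[
e\geq\delta_*|y|_X^2,\qquad \tfrac12e'+a(y,y)\leq\bigl(C_0|y|_Y+|h|_X\bigr)|y|_X\quad\mbox{a.e.\ in }(0,T).
\]
Then $|y|_{L^\infty(0,T;X)}+|y|_\sY\leq C|h|_\sX$, where $C$ depends only on $C_0$, $\delta_*$ and $T$.
\end{lemma}

\begin{proof}
Young's inequality gives $e'+|y|_Y^2\leq(C_0^2+3)\delta_*^{-1}e+|h|_X^2$. Apply Gronwall's lemma.
\end{proof}

\subsection{The adjoint system}

Given $\mu\in L^\infty(0,T;H)$ and $\omega,\kappa\in L^\infty(Q)$ with $\kappa\geq0$, define the time-dependent symmetric form
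\[
b(q,\Phi):=a(q,\Phi)+(\mu p+\omega\,\dx z,\varphi)_H+(\omega p+\kappa\,\dx z,\dx\psi)_H\quad\mbox{on }Y.
\]
For $d\in\sX$, consider the backward problem
\begin{equation}\label{P}
\begin{cases}
-(\dt\bm p,\bm\varphi)_\bX-\langle\dt(\alpha_0z),\psi\rangle_{V_0}+b(q,\Phi)=(d,\Phi)_X,\quad \Phi\in Y,\ \mbox{a.e.\ }t,\\
q(T)=0,
\end{cases}
\end{equation}
in the class $\sP:=[W^{1,2}(0,T;\bX)\cap L^\infty(0,T;\bW)]\times\sE$. The next theorem is proved in Section 7.

\begin{theorem}\label{thm:adj}
Problem \eqref{P} has a unique solution $q\in\sP$. If $|\mu|_{L^\infty(0,T;H)}+|\omega|_{L^\infty(Q)}\leq R$, then
\begin{equation}\label{adjest}
|\bm p|_{W^{1,2}(0,T;\bX)}+|\bm p|_{L^\infty(0,T;\bW)}+|z|_{L^\infty(0,T;H)}+|z|_{\sV_0}\leq C|d|_\sX,
\end{equation}
where $C$ depends only on $R,T,\nu,\alpha_0$, and not on $\kappa$. Moreover,
\begin{equation}\label{dual}
(\cA\dt y,q)_\sX+\int_0^Tb(y,q)\,dt=(d,y)_\sX
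\end{equation}
for every $y\in W^{1,2}(0,T;X)\cap\sY$ with $y(0)=0$.
\end{theorem}

\section{Main Theorems}

The assumptions are those of \cite{KNS}, except that the condition $\alpha'(0)=0$ is not needed and is omitted.
\begin{itemize}
\item[(A0)] $\nu>0$; $K,K_\Gamma,\Lambda,L,L_\Gamma,M\geq0$; and $w_\ad=[\eta_\ad,\eta_{\Gamma,\ad},\theta_\ad]\in\sX$.
\item[(A1)] $\alpha_0$ is Lipschitz on $\overline Q$. The function $\alpha\in C^2(\R)$ is convex, and $\alpha$ and $\alpha\alpha'$ are Lipschitz on $\R$. Also $\alpha_0\geq\delta_*$ and $\alpha\geq\delta_*$, for some $\delta_*\in(0,1)$.
\item[(A2)] $f_\eps(s)=\sqrt{\eps^2+s^2}$ for $\eps\geq0$.
\item[(A3)] $g\in C^1(\R)$ is Lipschitz on $\R$ and has a primitive $G\geq0$.
\end{itemize}
Since $0\leq\delta_*\alpha''\leq(\alpha\alpha')'$, we can fix a constant $\lambda$ such that
\[
|g'|\leq\lambda,\qquad|\alpha'|\leq\lambda,\qquad0\leq\alpha''\leq\lambda\qquad\mbox{on }\R .
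\]
The following are Main Theorems 1--3 of \cite{KNS}, in the notation of Section 1.

\begin{main}\label{M1}
Assume {\rm(A0)--(A3)}, and let $\eps\geq0$, $w_0\in Y$ and $c\in\sX$.
\begin{description}
\item[\textmd{(I-A)}] The system {\rm(S)}$_\eps$ has a unique solution. That is, exactly one $w\in\sZ$ satisfies $w(0)=w_0$ and, for a.e.\ $t\in(0,T)$,
\begin{multline}\label{S1}
(\dt\bm\eta,\bm\varphi)_\bX+(\dx\eta,\dx\varphi)_H+\bigl(g(\eta)+\alpha'(\eta)f_\eps(\dx\theta),\varphi\bigr)_H\\
=(Lu,\varphi)_H+(L_\Gamma u_\Gamma,\varphi_\Gamma)_{H_\Gamma}\quad\mbox{for all }\bm\varphi\in\bW,
\end{multline}
\begin{multline}\label{S2}
(\alpha_0\dt\theta-Mv,\theta-\psi)_H+\nu^2\bigl(\dx\theta,\dx(\theta-\psi)\bigr)_H\\
+\int_\Omega\alpha(\eta)f_\eps(\dx\theta)\,dx\leq\int_\Omega\alpha(\eta)f_\eps(\dx\psi)\,dx\quad\mbox{for all }\psi\in V_0 .
\end{multline}
\item[\textmd{(I-B)}] Let $0\leq\eps_n\to\eps$, $w_{0,n}\to w_0$ weakly in $Y$, and $\cB c_n\to\cB c$ weakly in $\sX$. Then the solutions $w_n$ of {\rm(S)}$_{\eps_n}$ with the data $w_{0,n},c_n$ satisfy
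\begin{equation}\label{conv}
\begin{split}
w_n\to w\quad&\mbox{in }C(\overline Q)\times C(\overline\Sigma)\times C(\overline Q),\ \mbox{ in }\sY,\\
&\mbox{weakly in }W^{1,2}(0,T;X),\ \mbox{ and weakly-$*$ in }L^\infty(0,T;Y).
\end{split}
\end{equation}
Also, $\alpha''(\eta_n)f_{\eps_n}(\dx\theta_n)\to\alpha''(\eta)f_\eps(\dx\theta)$ in $\sH$ and weakly-$*$ in $L^\infty(0,T;H)$.
\end{description}
\end{main}

\begin{main}\label{M2}
Assume {\rm(A0)--(A3)}, and let $\eps\geq0$ and $w_0\in Y$.
\begin{description}
\item[\textmd{(II-A)}] The problem {\rm(OP)}$_\eps$ has an optimal control.
\item[\textmd{(II-B)}] Let $0\leq\eps_n\to\eps$ and $w_{0,n}\to w_0$ weakly in $Y$, and let $c_n^*$ be an optimal control of {\rm(OP)}$_{\eps_n}$ for the initial triplet $w_{0,n}$. Then, along a subsequence, $\cB c_n^*\to\cB c^{**}$ weakly in $\sX$, where $c^{**}$ is an optimal control of {\rm(OP)}$_\eps$ for $w_0$.
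\end{description}
\end{main}

\begin{main}\label{M3}
Assume {\rm(A0)--(A3)}, and let $w_0\in Y$.
\begin{description}
\item[\textmd{(III-A)}] Let $\eps>0$, and let $c$ be an optimal control of {\rm(OP)}$_\eps$, with state $w$. Then
\[
\cB(c+q)=[L(u+p),\,L_\Gamma(u_\Gamma+p_\Gamma),\,M(v+z)]=0\quad\mbox{in }\sX,
\]
where $q$ is the unique element of $\sP$ such that $q(T)=0$ and, for all $\bm\varphi\in\bW$, $\psi\in V_0$ and a.e.\ $t$,
\begin{multline}\label{A1}
-(\dt\bm p,\bm\varphi)_\bX+(\dx p,\dx\varphi)_H+\bigl([g'(\eta)+\alpha''(\eta)f_\eps(\dx\theta)]p,\varphi\bigr)_H\\
+\bigl(\alpha'(\eta)f_\eps'(\dx\theta)\dx z,\varphi\bigr)_H\\
=\bigl(K(\eta-\eta_\ad),\varphi\bigr)_H+\bigl(K_\Gamma(\eta_\Gamma-\eta_{\Gamma,\ad}),\varphi_\Gamma\bigr)_{H_\Gamma},
\end{multline}
\begin{multline}\label{A2}
-\langle\dt(\alpha_0z),\psi\rangle_{V_0}+\bigl([\alpha(\eta)f_\eps''(\dx\theta)+\nu^2]\dx z+\alpha'(\eta)f_\eps'(\dx\theta)p,\dx\psi\bigr)_H\\
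=\bigl(\Lambda(\theta-\theta_\ad),\psi\bigr)_H .
\end{multline}
\item[\textmd{(III-B)}] Let $\sU_0:=\{\psi\in W^{1,2}(0,T;H)\cap\sV_0\mid\psi(0)=0\}$. There are an optimal control $c^\circ$ of {\rm(OP)}$_0$, with state $w^\circ$, and
\begin{gather*}
\bm p^\circ\in W^{1,2}(0,T;\bX)\cap L^\infty(0,T;\bW),\qquad z^\circ\in L^\infty(0,T;H)\cap\sV_0,\\
\xi^\circ\in\sH,\qquad\nu^\circ\in L^\infty(Q),\qquad\zeta^\circ\in\sU_0^*,
\end{gather*}
such that, with $q^\circ=[\bm p^\circ,z^\circ]$,
\begin{equation}\label{B0}
\cB(c^\circ+q^\circ)=0,\qquad\bm p^\circ(T)=0,\qquad\nu^\circ\in\Sgn(\dx\theta^\circ)\ \mbox{ a.e.\ in }Q,
\end{equation}
and, for all $\bm\varphi\in L^2(0,T;\bW)$ and $\psi\in\sU_0$,
\begin{multline}\label{B1}
-(\dt\bm p^\circ,\bm\varphi)_{L^2(0,T;\bX)}+(\dx p^\circ,\dx\varphi)_\sH\\
+\bigl([g'(\eta^\circ)+\alpha''(\eta^\circ)|\dx\theta^\circ|]p^\circ+\alpha'(\eta^\circ)\xi^\circ,\varphi\bigr)_\sH\\
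=\bigl(K(\eta^\circ-\eta_\ad),\varphi\bigr)_\sH+\bigl(K_\Gamma(\eta_\Gamma^\circ-\eta_{\Gamma,\ad}),\varphi_\Gamma\bigr)_{\sH_\Gamma},
\end{multline}
\begin{multline}\label{B2}
(\alpha_0z^\circ,\dt\psi)_\sH+\langle\zeta^\circ,\psi\rangle_{\sU_0}+\bigl(\nu^2\dx z^\circ+\alpha'(\eta^\circ)\nu^\circ p^\circ,\dx\psi\bigr)_\sH\\
=\bigl(\Lambda(\theta^\circ-\theta_\ad),\psi\bigr)_\sH .
\end{multline}
\end{description}
\end{main}

\section{Proof of Main Theorem \ref{M1}}

For $w,\Phi\in Y$, put
\begin{align*}
N_\eps(w,\Phi):={}&a(w,w-\Phi)+\bigl(g(\eta)+\alpha'(\eta)f_\eps(\dx\theta),\eta-\varphi\bigr)_H\\
&+\bigl(\alpha(\eta),f_\eps(\dx\theta)-f_\eps(\dx\psi)\bigr)_H .
\end{align*}
With $h=\cB c$, the pair \eqref{S1}--\eqref{S2} is equivalent to the single inequality
\begin{equation}\label{VI}
(\cA\dt w-h,w-\Phi)_X+N_\eps(w,\Phi)\leq0\quad\mbox{a.e.\ in }(0,T),
\end{equation}
for all $\Phi\in Y$. Indeed, the test triplets $[\bm\eta\pm\bm\varphi,\theta]$ and $[\bm\eta,\psi]$ give \eqref{S1} and \eqref{S2}. Conversely, \eqref{VI} is the sum of \eqref{S2} and of \eqref{S1} tested with $\bm\eta-\bm\varphi$. For any $h\in\sX$, we call $w\in\sZ$ a \emph{solution for $(\eps,w_0,h)$} if $w(0)=w_0$ and \eqref{VI} holds for all $\Phi\in Y$.

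\begin{lemma}\label{lem:stab}
If $w$ and $\tilde w$ are solutions for $(\eps,w_0,h)$ and $(\eps,w_0,\tilde h)$, then
\[
|\tilde w-w|_\sY\leq C|\tilde h-h|_\sX,
\]
with $C$ independent of $\eps,w_0,h,\tilde h$. In particular, solutions are unique.
\end{lemma}

\begin{proof}
Let $y=[\chi,\chi_\Gamma,\gamma]:=\tilde w-w$, $f:=f_\eps(\dx\theta)$ and $\tilde f:=f_\eps(\dx\tilde\theta)$. Since $\alpha'$ is nondecreasing, $f\geq0$ and $|\tilde f-f|\leq|\dx\gamma|$, we have
\begin{align*}
N_\eps(w,\tilde w)+N_\eps(\tilde w,w)={}&a(y,y)+\bigl(g(\tilde\eta)-g(\eta),\chi\bigr)_H+\bigl([\alpha'(\tilde\eta)-\alpha'(\eta)]f,\chi\bigr)_H\\
&+\bigl(\alpha'(\tilde\eta)\chi+\alpha(\tilde\eta)-\alpha(\eta),\tilde f-f\bigr)_H\\
\geq{}&a(y,y)-\lambda|\chi|_H^2-2\lambda|\chi|_H|\dx\gamma|_H .
\end{align*}
Test the inequality \eqref{VI} for each solution with the other solution, and add. The function $e:=(\cA y,y)_X$ satisfies $e'=2(\cA\dt y,y)_X+(\gamma\,\dt\alpha_0,\gamma)_H$, so that
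\[
\tfrac12e'+a(y,y)\leq\bigl(C_0|y|_Y+|\tilde h-h|_X\bigr)|y|_X,
\]
with $C_0$ depending only on $\lambda,\nu,\alpha_0$. Now apply Lemma \ref{lem:gron}.
\end{proof}

Both items of Main Theorem \ref{M1} will follow from the next statement.

\begin{keyLem}\label{key}
Let $Y_1\subset Y_2\subset\cdots$ be closed subspaces of $Y$ with dense union. Let $0\leq\eps_n\to\eps$, and let $h_n\to h$ weakly in $\sX$. Suppose that $\{w_n\}$ is bounded in $\sZ$, that $w_n(0)\to w_0$ weakly in $Y$, and that $w_n$ satisfies \eqref{VI} with $\eps_n,h_n$ for all $\Phi\in Y_n$. Then there is a solution $w$ for $(\eps,w_0,h)$, and \eqref{conv} holds.
\end{keyLem}

\begin{proof}
By Lemma \ref{lem:comp} and weak compactness, a subsequence converges to some $w\in\sZ$ uniformly, weakly in $W^{1,2}(0,T;X)$, and weakly-$*$ in $L^\infty(0,T;Y)$. In particular $w(0)=w_0$.

Let $\Pi_n$ be the orthogonal projection of $Y$ onto $Y_n$. For $\Phi\in\sY$, dominated convergence gives $\Pi_n\Phi\to\Phi$ in $\sY$, and the hypothesis gives
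\begin{equation}\label{VIn}
(\cA\dt w_n-h_n,w_n-\Pi_n\Phi)_\sX+\int_0^TN_{\eps_n}(w_n,\Pi_n\Phi)\,dt\leq0 .
\end{equation}

First take $\Phi=w$. Then $w_n-\Pi_nw\to0$ in $\sX$, while $\cA\dt w_n-h_n$ is bounded in $\sX$ and $g(\eta_n)+\alpha'(\eta_n)f_{\eps_n}(\dx\theta_n)$ is bounded in $\sH$. So the terms containing these two factors tend to zero. In the other terms, \eqref{f1} allows us to replace $\Pi_nw$, $\alpha(\eta_n)$, $\eps_n$ by $w$, $\alpha(\eta)$, $\eps$, with an error $o(1)$. Since $\int_0^Ta(w,w_n-w)\,dt\to0$, we obtain
\begin{align*}
\int_0^Ta(w_n-w,w_n-w)\,dt&\leq\bigl(\alpha(\eta),f_\eps(\dx\theta)-f_\eps(\dx\theta_n)\bigr)_\sH+o(1)\\
&\leq\bigl(\alpha(\eta)f_\eps'(\dx\theta),\dx\theta-\dx\theta_n\bigr)_\sH+o(1).
\end{align*}
The right-hand side tends to zero by weak convergence. Thus $w_n\to w$ in $\sY$, and by \eqref{f1},
\begin{equation}\label{fconv}
f_{\eps_n}(\dx\theta_n)\to f_\eps(\dx\theta)\quad\mbox{in }\sH .
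\end{equation}

We can now let $n\to\infty$ in every term of \eqref{VIn}, for any $\Phi\in\sY$. In the limit, choose $\Phi$ equal to a fixed element of $Y$ on an arbitrary measurable set of times, and equal to $w$ elsewhere. This gives \eqref{VI}. The limit is unique by Lemma \ref{lem:stab}, so the whole sequence converges.
\end{proof}

When $\eps>0$, the inequality \eqref{VI} can be written as an equation. Put
\[
F_\eps(r,s):=G(r)+\alpha(r)f_\eps(s)\geq0,\qquad Dw:=[\eta,\dx\theta],
\]
so that $F_\eps\in C^2(\R^2)$, and consider
\begin{equation}\label{EQ}
(\cA\dt w,\Phi)_X+a(w,\Phi)+\int_\Omega\nabla F_\eps(Dw)\cdot D\Phi\,dx=(h,\Phi)_X .
\end{equation}
If $w$ takes values in a subspace of $Y$ and $\Phi$ ranges over that subspace, then \eqref{VI} and \eqref{EQ} are equivalent. To obtain \eqref{EQ}, test \eqref{VI} with $w\pm\tau\Phi$, divide by $\tau$ and let $\tau\downarrow0$. For the converse, test \eqref{EQ} with $w-\Phi$ and use \eqref{f1}.

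For $P=[r,s]$ and $\tilde P=[\tilde r,\tilde s]$ in $\R^2$, we also have
\begin{equation}\label{Lip}
\begin{split}
|\partial_rF_\eps(\tilde P)-\partial_rF_\eps(P)|&\leq\lambda\bigl(2+f_\eps(s)\bigr)|\tilde P-P|,\\
|\partial_sF_\eps(\tilde P)-\partial_sF_\eps(P)|&\leq\bigl(\lambda+\alpha(r)/\eps\bigr)|\tilde P-P| .
\end{split}
\end{equation}
These follow from \eqref{f2}, by passing through the point $[\tilde r,s]$ in the first line and through $[r,\tilde s]$ in the second. Their coefficients depend on $P$ but not on $\tilde P$.

\begin{proof}[\bf Proof of Main Theorem \ref{M1} (I-A)]
Uniqueness is in Lemma \ref{lem:stab}. For existence, let $h:=\cB c$ and $\eps_n:=\eps+1/n$, and take a Galerkin sequence with $w_0\in Y_1$. We seek a $Y_n$-valued function $w_n$ with $w_n(0)=w_0$ that satisfies \eqref{EQ}, with $\eps_n$, for all $\Phi\in Y_n$. This is a system of ordinary differential equations with $L^2$ forcing, and its nonlinearity is locally Lipschitz by \eqref{Lip} and \eqref{emb}. So it has a maximal solution.

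The second and third terms of \eqref{EQ} form the derivative of the $C^1$ function
\[
E_n(w):=\tfrac12a(w,w)+\int_\Omega F_{\eps_n}(Dw)\,dx\quad\mbox{on }Y_n .
\]
Testing with $\dt w_n$, and using Young's inequality and $F_{\eps_n}\geq0$, we find
\[
\delta_*\int_0^t|\dt w_n|_X^2\,d\tau+a(w_n(t),w_n(t))\leq2E_n(w_0)+\delta_*^{-1}|h|_\sX^2 .
\]
Together with $|w_n(t)|_X\leq|w_0|_X+\int_0^t|\dt w_n|_X\,d\tau$, this shows that $w_n$ exists on $[0,T]$, and that
\begin{equation}\label{bound}
|w_n|_\sZ\leq C(R)\quad\mbox{whenever }\ \eps+|w_0|_Y+|h|_\sX\leq R .
\end{equation}
Here $E_n(w_0)$ is estimated by \eqref{emb}, and $C(R)$ depends neither on $n$ nor on the Galerkin sequence. Key-Lemma \ref{key} now gives a solution $w$. By lower semicontinuity, $w$ also satisfies the bound \eqref{bound}.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{M1} (I-B)]
The data are bounded, so the solutions $w_n$ are bounded in $\sZ$, as was just shown. Key-Lemma \ref{key} with $Y_n=Y$ gives \eqref{conv} and \eqref{fconv}. Since $\alpha''(\eta_n)\to\alpha''(\eta)$ uniformly, the products $\alpha''(\eta_n)f_{\eps_n}(\dx\theta_n)$ converge in $\sH$. They are bounded in $L^\infty(0,T;H)$, so they converge weakly-$*$ there as well.
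\end{proof}

\section{Proof of Main Theorem \ref{M2}}

We prove both items together. Let $0\leq\eps_n\to\eps$ and $w_{0,n}\to w_0$ weakly in $Y$. Write $\cJ^n$ for the cost with the data $\eps_n,w_{0,n}$, and take any $c_n\in\sX$ such that
\[
\cJ^n(c_n)\leq\inf_\sX\cJ^n+\frac1n .
\]
By (I-B), $\cJ^n(c)\to\cJ_\eps(c)$ for each fixed $c\in\sX$. In particular, $\frac12|\cB^{1/2}c_n|_\sX^2\leq\cJ^n(0)+1$ is bounded, and a subsequence of $\{\cB^{1/2}c_n\}$ converges weakly. The components with weight zero vanish, so the limit has the form $\cB^{1/2}c^{**}$ with $c^{**}\in\sX$.

It follows that $\cB c_n\to\cB c^{**}$ weakly, and by (I-B) the corresponding states converge in $\sX$. From \eqref{cost} and the weak lower semicontinuity of the norm,
\[
\cJ_\eps(c^{**})\leq\liminf_{n\to\infty}\cJ^n(c_n)\leq\lim_{n\to\infty}\cJ^n(c)=\cJ_\eps(c)\quad\mbox{for all }c\in\sX .
\]
Thus $c^{**}$ is optimal. The choice $\eps_n=\eps$, $w_{0,n}=w_0$ proves (II-A), and the choice $c_n=c_n^*$ proves (II-B). \qed

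\section{Proof of Main Theorem \ref{M3}}

Let $\eps>0$, and let $c\in\sX$ be any control, with state $w$. Put $d:=\cK(w-w_\ad)$ and
\begin{equation}\label{coef}
\begin{bmatrix}\mu&\omega\\ \omega&\kappa\end{bmatrix}:=\nabla^2F_\eps(Dw)=
\begin{bmatrix}g'(\eta)+\alpha''(\eta)f_\eps(\dx\theta)&\alpha'(\eta)f_\eps'(\dx\theta)\\ \alpha'(\eta)f_\eps'(\dx\theta)&\alpha(\eta)f_\eps''(\dx\theta)\end{bmatrix}.
\end{equation}
By \eqref{f2} and $w\in\sZ$, these coefficients satisfy the conditions of \S2.2, and the equation in \eqref{P} is exactly \eqref{A1}--\eqref{A2}. Theorem \ref{thm:adj} gives the unique solution $q\in\sP$, which we call the \emph{adjoint state} of $c$.

\begin{lemma}\label{lem:grad}
For $\eps>0$, the cost $\cJ_\eps$ is Fr\'echet differentiable on $\sX$, with $\cJ_\eps'(c)=\cB(c+q)$.
\end{lemma}

\begin{proof}
For $k\in\sX$, let $w+y$ be the state of $c+k$. Then $y(0)=0$, and Lemma \ref{lem:stab} gives
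\begin{equation}\label{ybound}
|y|_\sX+|Dy|_{L^2(Q;\R^2)}\leq C|k|_\sX .
\end{equation}
Define the pointwise remainder
\[
\mathcal R:=\nabla F_\eps(Dw+Dy)-\nabla F_\eps(Dw)-\nabla^2F_\eps(Dw)Dy .
\]
Subtract the equations \eqref{EQ} for $w+y$ and $w$, test with $q$, and integrate in time:
\[
(\cA\dt y,q)_\sX+\int_0^Tb(y,q)\,dt+\int_Q\mathcal R\cdot Dq\,dxdt=(\cB k,q)_\sX .
\]
By \eqref{dual}, the first two terms add up to $(\cK(w-w_\ad),y)_\sX$. Expanding the squares in \eqref{cost}, we therefore get the exact identity
\begin{multline}\label{ident}
\cJ_\eps(c+k)-\cJ_\eps(c)-\bigl(\cB(c+q),k\bigr)_\sX\\
=\tfrac12(\cK y,y)_\sX+\tfrac12(\cB k,k)_\sX-\int_Q\mathcal R\cdot Dq\,dxdt .
\end{multline}
Put $\rho_k:=|\mathcal R\cdot Dq|/|Dy|$, with $\rho_k:=0$ where $Dy=0$. By \eqref{ybound}, the right-hand side of \eqref{ident} is at most $C(|k|_\sX+|\rho_k|_\sH)|k|_\sX$ in absolute value. It remains to show that $\rho_k\to0$ in $\sH$ as $k\to0$.

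The coefficients in \eqref{Lip} also bound the two rows of $\nabla^2F_\eps(P)$. Hence
\[
\rho_k\leq2\lambda\bigl(2+f_\eps(\dx\theta)\bigr)|p|+2\bigl(\lambda+\alpha(\eta)/\eps\bigr)|\dx z| .
\]
This majorant is independent of $k$. It belongs to $\sH$, because $p$ and $\eta$ are bounded by Lemma \ref{lem:comp}. By \eqref{ybound}, every sequence $k\to0$ has a subsequence along which $Dy\to0$ a.e.\ in $Q$. Along it, $\rho_k\to0$ a.e., since $\nabla F_\eps$ is differentiable on $\R^2$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{M3} (III-A)]
The derivative $\cB(c+q)$ of $\cJ_\eps$ vanishes at a minimizer.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{M3} (III-B)]
By Main Theorem \ref{M2}, there are positive $\eps_n\to0$, optimal controls $c_n$ of (OP)$_{\eps_n}$, and an optimal control $c^\circ$ of (OP)$_0$, such that $\cB c_n\to\cB c^\circ$ weakly in $\sX$. Let $w_n$ and $q_n$ be the state and the adjoint state of $c_n$. Let $\mu_n,\omega_n,\kappa_n$ be the coefficients \eqref{coef}, and put $\sigma_n:=f_{\eps_n}'(\dx\theta_n)$.

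By (I-B), $w_n\to w^\circ$ as in \eqref{conv}, the sequence $\{\mu_n\}$ is bounded in $L^\infty(0,T;H)$, and
\[
\mu_n\to\mu^\circ:=g'(\eta^\circ)+\alpha''(\eta^\circ)|\dx\theta^\circ|\quad\mbox{in }\sH .
\]
Also $|\sigma_n|\leq1$ and $|\omega_n|\leq\lambda$. So the bound \eqref{adjest} for $q_n$ is uniform in $n$. Using Lemma \ref{lem:comp}, we pass to a subsequence such that
\begin{gather*}
\bm p_n\to\bm p^\circ\ \mbox{ uniformly, weakly in }W^{1,2}(0,T;\bX),\mbox{ weakly-$*$ in }L^\infty(0,T;\bW),\\
z_n\to z^\circ\ \mbox{ weakly in }\sV_0,\mbox{ weakly-$*$ in }L^\infty(0,T;H),\\
\sigma_n\to\nu^\circ\ \mbox{ weakly-$*$ in }L^\infty(Q),\qquad\sigma_n\dx z_n\to\xi^\circ\ \mbox{ weakly in }\sH .
\end{gather*}
The relations $\cB(c_n+q_n)=0$, $\bm p_n(T)=0$ and $|\sigma_n|\leq1$ persist in the limit. By \eqref{f2}, $0\leq|\dx\theta_n|-\sigma_n\dx\theta_n\leq\eps_n$. Since $\dx\theta_n\to\dx\theta^\circ$ in $\sH$, it follows that $\nu^\circ\dx\theta^\circ=|\dx\theta^\circ|$. This proves \eqref{B0}.

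Next, $\omega_n=\alpha'(\eta_n)\sigma_n$, and both $\alpha'(\eta_n)$ and $p_n$ converge uniformly. Therefore
\[
\mu_np_n\to\mu^\circ p^\circ,\quad\omega_n\dx z_n\to\alpha'(\eta^\circ)\xi^\circ,\quad\omega_np_n\to\alpha'(\eta^\circ)\nu^\circ p^\circ\quad\mbox{weakly in }\sH .
\]
Integrating \eqref{A1} in time and letting $n\to\infty$, we obtain \eqref{B1}.

Finally, for $\psi\in\sU_0$, the identity \eqref{dual} with $y=[0,0,\psi]$ reads
\[
(\kappa_n\dx z_n,\dx\psi)_\sH=\bigl(\Lambda(\theta_n-\theta_\ad),\psi\bigr)_\sH-(\alpha_0z_n,\dt\psi)_\sH-(\nu^2\dx z_n+\omega_np_n,\dx\psi)_\sH .
\]
Each term on the right converges to a bounded linear functional of $\psi\in\sU_0$. Hence
\[
\langle\zeta^\circ,\psi\rangle_{\sU_0}:=\lim_{n\to\infty}(\kappa_n\dx z_n,\dx\psi)_\sH
\]
defines an element $\zeta^\circ\in\sU_0^*$, and \eqref{B2} holds.
\end{proof}

\begin{remark}
Barbu's adapted penalization \cite{Barbu} shows that (III-B) holds for \emph{every} optimal control $c^\circ$ of (OP)$_0$. Given $c^\circ$, add $\frac12|\cB^{1/2}(c-c^\circ)|_\sX^2$ to all the costs. This term is nonnegative and weakly lower semicontinuous in $\cB^{1/2}c$, so Section 5 applies unchanged. Every minimizer $c^{**}$ of the penalized cost for $\eps=0$ satisfies $\cB c^{**}=\cB c^\circ$. Hence there are positive $\eps_n\to0$ and penalized minimizers $c_n$ with $\cB c_n\to\cB c^\circ$ weakly. By Lemma \ref{lem:grad}, $\cB(c_n+q_n)=\cB(c^\circ-c_n)\to0$ weakly in $\sX$, and the rest of the proof is the same.
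\end{remark}

\section{Appendix}

We prove Theorem \ref{thm:adj}, using only Section 1 and \S2.1. The constants $C$ depend only on $R,T,\nu,\alpha_0$. By \eqref{emb},
\begin{equation}\label{lower}
|\mu p|_H+|\omega\,\dx z|_H\leq C|q|_Y\quad\mbox{for all }q\in Y\mbox{ and a.e.\ }t .
\end{equation}
Since $\kappa\geq0$, this gives $b(q,q)\geq a(q,q)-C|q|_Y|q|_X$.

\paragraph{\underline{Step 1: the basic estimate and uniqueness.}}
Let $q\in\sP$ solve \eqref{P}, and put $e:=(\cA q,q)_X$. By \eqref{prod} and \eqref{mult},
\[
e'=2(\dt\bm p,\bm p)_\bX+2\langle\dt(\alpha_0z),z\rangle_{V_0}-(z\,\dt\alpha_0,z)_H .
\]
So the choice $\Phi=q$ yields
\[
-\tfrac12e'+a(q,q)\leq\bigl(C|q|_Y+|d|_X\bigr)|q|_X,\qquad e(T)=0 .
\]
After the change of variable $t\mapsto T-t$, Lemma \ref{lem:gron} gives
\begin{equation}\label{basic}
|q|_{L^\infty(0,T;X)}+|q|_\sY\leq C|d|_\sX .
\end{equation}
Uniqueness follows by linearity.

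\paragraph{\underline{Step 2: existence and the estimate \eqref{adjest}.}}
Take a Galerkin sequence $\{Y_n\}$. Problem \eqref{P}, with values and test triplets in $Y_n$, is a linear system of ordinary differential equations with bounded measurable coefficients. It has a solution $q_n\in W^{1,2}(0,T;Y_n)$, which satisfies \eqref{basic} by the computation of Step 1.

As $Y_n$ is a product space, we may also test with $\Phi=[-\dt\bm p_n,0]$. By \eqref{lower},
\[
|\dt\bm p_n|_\bX^2-\frac12\frac d{dt}|\dx p_n|_H^2\leq\bigl(C|q_n|_Y+|d|_X\bigr)|\dt\bm p_n|_\bX .
\]
Young's inequality, integration over $(t,T)$ and \eqref{basic} give
\[
\int_t^T|\dt\bm p_n|_\bX^2\,d\tau+|\dx p_n(t)|_H^2\leq C|d|_\sX^2 .
\]
Thus $q_n$ satisfies \eqref{adjest}. A subsequence converges, weakly or weakly-$*$ in the four spaces appearing there, to a limit $q$ that satisfies \eqref{adjest} and $\bm p(T)=0$.

For $\Phi\in Y_m$ and $n\geq m$, we have
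\[
\bigl(\cA(t)q_n(t),\Phi\bigr)_X=\int_t^T\bigl[(d,\Phi)_X-b(q_n,\Phi)\bigr]\,d\tau .
\]
The form $b$ is bounded on $Y\times Y$ uniformly in $t$, so both sides converge weakly in $L^2(0,T)$. By density, the same identity holds for $q$, all $\Phi\in Y$ and a.e.\ $t$. Taking $\Phi=[0,0,\psi]$, we see that $\alpha_0z$ is the primitive, vanishing at $T$, of a function in $L^2(0,T;V_0^*)$. Hence $\alpha_0z\in\sE$, and \eqref{mult} with the multiplier $1/\alpha_0$ gives $z\in\sE$, with $z(T)=0$. Thus $q\in\sP$, and differentiation of the identity gives \eqref{P}.

\paragraph{\underline{Step 3: the identity \eqref{dual}.}}
Take $\Phi=y(t)$ in \eqref{P} and integrate by parts in time, using \eqref{prod} for the third component. The end terms vanish because $y(0)=0$ and $q(T)=0$. Since $b$ is symmetric, the result is \eqref{dual}. \qed

\begin{thebibliography}{99}

\bibitem{AKSY1}
H. Antil, S. Kubota, K. Shirakawa and N. Yamazaki,
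Optimal control problems governed by 1-D Kobayashi--Warren--Carter type systems,
\emph{Math. Control Relat. Fields} \textbf{11} (2021), 253--289.

\bibitem{AKSY2}
H. Antil, S. Kubota, K. Shirakawa and N. Yamazaki,
Temperature control of PDE constrained optimization problems governed by Kobayashi--Warren--Carter type models of grain boundary motions,
arXiv:2106.13373 (2021).

\bibitem{AMS}
H. Antil, D. Mizuno and K. Shirakawa,
Optimal control of pseudo-parabolic KWC systems for grain boundary motion,
\emph{ESAIM Control Optim. Calc. Var.} \textbf{31} (2025), Article 95.

\bibitem{ASY}
H. Antil, K. Shirakawa and N. Yamazaki,
A class of parabolic systems associated with optimal controls of grain boundary motions,
arXiv:1809.06419 (2018).

\bibitem{Barbu}
V. Barbu,
\emph{Optimal Control of Variational Inequalities},
Pitman, Boston, 1984.

\bibitem{Evans}
L. C. Evans,
\emph{Partial Differential Equations}, 2nd ed.,
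American Mathematical Society, Providence, 2010.

\bibitem{IKP}
K. Ito, K. Kunisch and G. H. Peichl,
Variational approach to shape derivatives,
\emph{ESAIM Control Optim. Calc. Var.} \textbf{14} (2008), 517--539.

\bibitem{KWC}
R. Kobayashi, J. A. Warren and W. C. Carter,
A continuum model of grain boundaries,
\emph{Phys. D} \textbf{140} (2000), 141--150.

\bibitem{KNS}
S. Kubota, R. Nakayashiki and K. Shirakawa,
Optimal control problems for 1D parabolic state-systems of KWC types with dynamic boundary conditions,
arXiv:2010.00777 (2020).

\bibitem{Lions}
J.-L. Lions,
\emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires},
Dunod, Paris, 1969.

\end{thebibliography}

\end{document}
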